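# Radius Paths for Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The radii of a robust Markov decision process (MDP) are seldom known, so one is led to solve a nested family of robust problems. We ask how many policies are needed for every member of the family to have an $\epsilon$-optimal one. We answer this for the rectangular $\ell_p$-balls of Kumar et al., whose worst kernel is a rank-one perturbation of the nominal. When the radii are governed by $r$ nondecreasing multipliers, the worst-case answer at a fixed discount factor is $\Theta(\epsilon^{-(1-2^{-r})})$. The upper bound does not depend on $p$ or on the numbers of states and actions. It follows from a sharp bound on approximating a convex function along a curve. For exact optimality, a single multiplier can lead through all $2^S$ deterministic policies of a two-action MDP with $S$ states. Under random rewards, the expected number of policies is linear in $S$ and grows as the square root of the horizon, which is also tight.

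## 1 Introduction

A robust MDP evaluates a policy under the least favorable model in an uncertainty set [2, 3, 4]. A convenient choice is a product of $\ell_p$-balls around a nominal model, since robustness then amounts to regularization [5, 6]. Kumar, Derman, Geist, Levy and Mannor [1] showed that the worst kernel of such a set differs from the nominal one by a matrix of rank one, and deduced a closed-form policy gradient.

These results take the radii as given. In practice, radii are tuned, increased during training, or decreased as data arrive. They also need not move together. The reward radius and the kernel radius are separate parameters, and different regions of the state space may be learned at different speeds. We call each independent multiplier a *knob*, and ask:

> *As $r$ knobs are turned up, how many different policies does the agent need?*

Let $H=1/(1-\gamma)$. A policy keeps its guarantee when the uncertainty set shrinks, so about $H/\epsilon$ policies give accuracy $\epsilon$ for any nested family. We show that the rank-one structure allows a smaller power of $1/\epsilon$ for every $r$, and we determine that power.

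Our contributions are as follows. *(i)* We reduce the family of robust problems to one stopping problem whose payoffs move along a monotone curve in $\mathbb R^r$. *(ii)* We prove that the worst-case number of policies is of order $\epsilon^{-1/2},\epsilon^{-3/4},\epsilon^{-7/8},\dots$ for $r=1,2,3,\dots$, for every $p$ and for both $(s,a)$- and $s$-rectangular balls. *(iii)* We show that the exact path of one knob can contain every deterministic policy. *(iv)* We bound its expected length by $1+S\sqrt{A\phi H}$ for independent rewards of density at most $\phi$, with a matching lower bound. The last argument also gives a simplex method for ordinary MDPs whose pivot count scales as $\sqrt H\log H$.

## 2 Related work

Recent complexity results for robust MDPs concern a single uncertainty set [7, 8, 9]. Ho et al. [10] follow a path in the radius, but within one Bellman update. Engelen et al. [11] consider portfolios of policies for a given robust MDP. We know of no earlier study of the number of policies along a family of radii. Our reduction combines [1] with two known ideas: the factor models of Goyal and Grand-Clément [12] and Whittle's retirement payoff [13].

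The closest results concern regularization paths with one parameter. The Lasso path can have exponential length, while $O(\epsilon^{-1/2})$ solutions approximate it [14], and the same rate is tight for concavely parameterized problems [15]. With $r$ parameters, a Lipschitz convex function on a cube is approximated by $O(\epsilon^{-r/2})$ affine functions [16, 17]. For $r\ge2$, this is no better than the elementary $O(1/\epsilon)$. Lemma 4.2 improves on both along a curve. Its case $r=1$ is classical (see [18]), and we have not found the other cases in the literature. Our exponential example follows the idea behind polytopes with large shadows [19, 20].

For random rewards, we condition on all coefficients but one, as Beier and Vöcking do [21]. The shadow bound of Dadush and Hähnle for perturbed objectives [22] is linear in the inverse noise level. A square-root dependence is known in the different model where constraints are perturbed [23]. We obtain one for objectives by using the convexity of the value at every state. For discounted MDPs, the best bound we know for a standard simplex rule is $O(S^2AH\log H)$ pivots [24, 25].

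**Table 1.** Worst-case number of policies. The discount factor and $r$ are fixed in the first three rows.

| Family of uncertainty sets | Accuracy | Policies | Reference |
|---|---|---|---|
| Any nested family | $\epsilon$ | $O(1/\epsilon)$ | Monotonicity |
| $\ell_p$-balls, $r$ knobs | $\epsilon$ | $\Theta(\epsilon^{-(1-2^{-r})})$ | **Thms. 5.1, 5.2** |
| $\ell_1$-balls cut by the simplex, one knob | $\epsilon$ | $\Theta(1/\epsilon)$ | **Prop. 5.3** |
| One knob, two actions | exact | $2^S$ | **Prop. 6.1** |
| One knob, random rewards, $\gamma\ge1/2$ | exact | $\Theta(S\sqrt{A\phi H})$ | **Thm. 6.3** |

## 3 Preliminaries

**Notation.** The state space has $S\ge2$ elements, and $\zeta$ is the uniform distribution on it. For $p\in[1,\infty]$ with conjugate $q$, let
$$B=\{u\in\mathbb R^S:\langle u,\mathbf 1\rangle=0,\ \|u\|_p\le1\},\qquad \kappa(v)=\max_{u\in B}\langle u,v\rangle,\qquad m=\max_{u\in B}u(s).$$
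Thus $\kappa$ is the $q$-variance of [1]. The number $m\in(0,1]$ does not depend on $s$.

### 3.1 Robust Markov Decision Processes

Each state has at most $A$ actions. The discount factor is $\gamma\in(0,1)$, the initial distribution is $\mu$, and the nominal model is $(P_0,R_0)$. Policies are stationary and may be randomized.

In the $(s,a)$-rectangular case, nature may change $R_0(s,a)$ by at most $\alpha_{s,a}$ and add an element of $\beta_{s,a}B$ to $P_0(\cdot|s,a)$. In the $s$-rectangular case, all changes at state $s$ share $\ell_p$-budgets $\alpha_s$ and $\beta_s$. For a vector of radii $b$, write $b^\pi(s)=\sum_a\pi_s(a)b_{s,a}$ in the first case and $b^\pi(s)=\|\pi_s\|_q\,b_s$ in the second. By [1, Prop. 3.1], the robust Bellman operator is
$$T^\pi v=R_0^\pi+\gamma P_0^\pi v-\alpha^\pi-\gamma\kappa(v)\beta^\pi. \tag{1}$$

### 3.2 Radius Schedules

Fix nonnegative vectors of radii $b^1,\dots,b^r$ and a set $\mathcal K\subseteq\{1,\dots,r\}$ of *kernel knobs*. The other indices are *reward knobs*. A setting $\theta\in[0,1]^r$ gives the radii
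$$\alpha=\sum_{i\notin\mathcal K}\theta_ib^i,\qquad \beta=\sum_{i\in\mathcal K}\theta_ib^i.$$
We assume that at $\theta=\mathbf 1$, every model in the uncertainty set has a stochastic kernel and rewards in $[0,1]$. With $\bar\beta=\sum_{i\in\mathcal K}b^i$, every entry of a nominal row is then at least $m\bar\beta$, where $\bar\beta$ is the radius of that row. In particular, $m\bar\beta\le1/S$.

Let $T^\pi_\theta$ be the operator (1) at setting $\theta$. Let $\rho_\theta^\pi$ be the robust return of $\pi$, let $v_\theta\in[0,H]^S$ be the optimal robust value, and let $\rho^*_\theta=\langle\mu,v_\theta\rangle$. We use the standard facts [4] that $T^\pi_\theta$ is a monotone contraction and that $v_\theta$ is the unique solution of $v=\max_\pi T_\theta^\pi v$. Greedy policies for $v_\theta$ are optimal, and they are the only optimal policies if $\mu>0$.

**Definition 3.1.** A *schedule* is a set $\Theta\subseteq[0,1]^r$ that is totally ordered coordinatewise. We denote by $N_\epsilon$ the least size of a set of policies that contains, for every $\theta\in\Theta$, a policy $\pi$ with $\rho^\pi_\theta\ge\rho_\theta^*-\epsilon$.

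## 4 Towards Few Policies: Stopping Payoffs and Convex Functions on Curves

We need two ingredients. The first replaces the adversary by $r$ numbers, and the second is purely geometric.

### 4.1 The Stopping Problem

By [1, Thms. 4.2 and 4.3], nature moves all rows of the kernel in one direction. We may therefore remove from each row the mass that nature can affect, and pay a lump sum in its place. Define
$$G^\pi=\gamma\left(P_0^\pi-m\bar\beta^\pi\mathbf 1^\top\right)\ge0,$$
together with
$$
\begin{aligned}
c_i^\pi&=\gamma Sm\,(b^i)^\pi, & x_i(\theta)&=\langle\zeta,v_\theta\rangle-\frac{\theta_i\,\kappa(v_\theta)}{Sm} &&\text{for } i\in\mathcal K,\\
c_i^\pi&=(1-\gamma)(b^i)^\pi, & x_i(\theta)&=-H\theta_i &&\text{for } i\notin\mathcal K.
\end{aligned}
$$
For any payoff vector $x\in\mathbb R^r$, let
$$V_x^\pi=(I-G^\pi)^{-1}\Big(R_0^\pi+\sum_ix_ic_i^\pi\Big).$$
This value is affine in $x$ and involves no adversary. Finally, set $\xi=(1-\gamma)\mu+\gamma\zeta$.

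**Proposition 4.1.**

(a) All partial derivatives of $x\mapsto V^\pi_x(s)$ lie in $[0,1]$.

(b) The map $\theta\mapsto x(\theta)$ is continuous and order-reversing, with values in a cube of side $H$.

(c) We have $V^\pi_{x(\theta)}\le v_\theta$, with equality exactly when $\pi$ is greedy for $v_\theta$.

(d) Every policy satisfies $\rho^*_\theta-\rho^\pi_\theta\le2H\,\langle\xi,\,v_\theta-V^\pi_{x(\theta)}\rangle$.

Part (d) accounts for the fact that nature responds to $\pi$ itself. It shows that accuracy under the one distribution $\xi$ is enough, and this is why our bound will not depend on $S$.

### 4.2 Convex Functions Along a Curve

**Lemma 4.2.** Let $\mathcal L$ be a nonempty compact convex set of affine functions on $\mathbb R^r$ with gradients in $[0,1]^r$, and let $f=\max_{\ell\in\mathcal L}\ell$. Suppose that, for every integer $n\ge1$, the set $X\subset\mathbb R^r$ can be covered by $n$ balls of $\ell_1$-radius $L/n$. Then for $0<\delta\le L$, there is a set $\mathcal F\subseteq\mathcal L$ with
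$$|\mathcal F|\le e\,2^r\,r!\,(L/\delta)^{1-2^{-r}}\qquad\text{and}\qquad\max_{\ell\in\mathcal F}\ell\ge f-r\delta\quad\text{on }X.$$

The hypothesis holds for every curve of $\ell_1$-length $L$. Algorithm 1 constructs $\mathcal F$.

> **Algorithm 1.** Set $t=(L/\delta)^{2^{-r}}$, $n_k=\lceil t^{2^{k-1}}\rceil$ and $\Gamma_k=\{0,1/n_k,\dots,1-1/n_k\}$.
>
> For $k=0,\dots,r$:
>
> 1. Choose $\lceil t^{2^r-2^k}\rceil$ *anchors* such that every point of $X$ is within distance $\delta t^{2^k}$ of one of them.
> 2. Consider every anchor $x_0$, every list of distinct coordinates $j_1,\dots,j_k$, and every $g\in\Gamma_1\times\dots\times\Gamma_k$. Store a maximizer of $\ell(x_0)$ over $\{\ell\in\mathcal L:\partial_{j_i}\ell=g_i\text{ for } i\le k\}$, if this set is nonempty.

Each level prescribes one more slope and uses fewer anchors. When a stored function is inaccurate at some point, that inaccuracy shows that one more slope can be rounded to its grid at little cost.

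## 5 Near-Optimal Policies Along a Schedule

Combining the two ingredients gives our main result.

**Theorem 5.1 (Upper bound).** For $(s,a)$- or $s$-rectangular $\ell_p$-balls, every schedule with $r$ knobs and every $0<\epsilon\le H$,
$$N_\epsilon\le e\,2^r\,r!\,\left(\frac{2r^2H^2}{\epsilon}\right)^{1-2^{-r}}.$$

Each stored policy solves a convex program over occupation measures, with at most $r$ additional linear equalities. In the $(s,a)$-rectangular case, this is a linear program.

**Theorem 5.2 (Lower bound).** For every $r$ there is a constant $C_r>0$ with the following property. For all $p$, $\gamma$, $\mathcal K$ and $\epsilon>0$, some robust MDP with $r+3$ states has a schedule for which
$$N_\epsilon\ge C_r\,(\gamma^2/\epsilon)^{1-2^{-r}}.$$
The same instance serves for both kinds of rectangularity. If all knobs are kernel knobs, $\gamma^2$ can be replaced by $\gamma^2H$.

For example, scaling the kernel radii alone requires order $\epsilon^{-1/2}$ policies in the worst case. Scaling the reward radii and the kernel radii at separate speeds requires order $\epsilon^{-3/4}$.

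The balls must fit inside the simplex for this saving to occur. When they are cut by its boundary, the worst perturbation need not have rank one, and one knob is as costly as arbitrarily many.

**Proposition 5.3.** For all $\gamma$ and $\epsilon$, there is a robust MDP with $(s,a)$-rectangular $\ell_1$-balls intersected with the simplex, and with one kernel knob, for which $N_\epsilon\ge\gamma^2/(32\epsilon)$.

## 6 The Exact Path

In this section the balls are $(s,a)$-rectangular, there is one kernel knob, $\Theta=[0,1]$ and $\mu>0$.

**Proposition 6.1.** For all $p$, $\gamma$ and $S\ge2$, there is a robust MDP with two actions per state in which each of the $2^S$ deterministic policies is the unique optimal policy for some $\theta$.

### 6.1 Random Rewards

Paths of this length do not survive noise in the rewards. The reason applies to any parametric MDP
$$V_x(s)=\max_a\{R(s,a)+x\,c(s,a)+\langle G(\cdot|s,a),V_x\rangle\},\qquad x\in I, \tag{2}$$
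where $I$ is a compact interval and $G\ge0$ has row sums at most $\gamma$.

**Lemma 6.2.** Let $G$ and $c$ be deterministic. Let the rewards be independent, with densities satisfying
$$f_{s,a}(z)\le\phi+\psi\Pr(R(s,a)>z).$$
Suppose that the slope of each $x\mapsto V_x(s)$ almost surely varies by at most $J$ inside $I$. Then almost surely the optimal policy is unique outside finitely many points, and at each of them it changes at no more than one state. The expected number of changes at any given state is at most
$$\sqrt{(A\phi+\psi)\,|I|\,J}.$$

An action that overtakes another quickly uses up much of the available change in slope. An action that overtakes slowly requires a near-tie, which is unlikely. The square root balances these two effects.

**Theorem 6.3.** If the rewards are independent, with densities on $[0,1]$ bounded by $\phi$, then for every $p$,
$$\mathbb E\,N_0\le1+S\sqrt{A\phi H}.$$
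Conversely, let $p=\infty$, $A\ge2$, $\phi\ge20$ and $50\le\gamma\sqrt{A\phi H}\le S$, with $S$ a multiple of $8$. Then some such instance has $\mathbb E\,N_0\ge\gamma S\sqrt{A\phi H}/800$.

### 6.2 Complexity Analysis

The path of (2) is followed by the parametric simplex method. A ratio test finds the next change of action, and a rank-one update as in [1, Lemma 4.4] refreshes $(I-G^\pi)^{-1}$. Each such pivot takes $O(S^2A)$ arithmetic operations.

An algorithm can also supply its own noise and then remove it gradually, as in [22]. This gives a result for ordinary MDPs whose input is not random.

**Corollary 6.4.** For every discounted MDP with $A\ge2$, a randomized parametric simplex method finds an optimal policy in
$$O\big(S^2A\sqrt{H\log A}\,\log(2H)\big)$$
expected pivots. For rewards in $[0,1]$ and $\epsilon\le1$, it finds an $\epsilon$-optimal policy in $O\big(S\sqrt{H\log A}\,\log(2H/\epsilon)\big)$ expected pivots.

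This replaces a factor $H$ in the bound of [25] by $\sqrt{H\log A}$. Unlike the rule analyzed there, ours may make pivots that decrease the unperturbed objective.

## 7 Discussion

The rank-one structure of [1] limits how many policies a growing uncertainty set can require, and the exact exponent in $1/\epsilon$ is $1-2^{-r}$. Three points remain open. Our two bounds leave the dependence on the horizon between $H$ and $H^2$ inside the power. The instance of Theorem 5.2 has a number of actions that grows with $1/\epsilon$. Finally, we have proved Theorem 6.3 tight only for $p=\infty$, and a smaller bound may hold for other norms.

---

## A The Stopping Problem

In the $s$-rectangular case, it is convenient to allow *relaxed policies*. These are pairs $(\pi,\eta)$ with $\|\pi_s\|_q\le\eta_s\le1$, for which we set $b^\pi(s)=\eta_sb_s$ in all formulas. The robust return of a relaxed policy means that of the underlying policy. Relaxing can only decrease (1), and it preserves $G^\pi\ge0$. In the $(s,a)$-rectangular case, a relaxed policy is just a policy. We prove Proposition 4.1 for all relaxed policies.

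### A.1 Proof of Proposition 4.1

(a) We have
$$(I-G^\pi)\mathbf 1=(1-\gamma)\mathbf 1+\sum_{i\in\mathcal K}c_i^\pi.$$
Reward radii are at most $1$, so $0\le c_i^\pi\le(I-G^\pi)\mathbf 1$ for every $i$. Multiply by the nonnegative matrix $(I-G^\pi)^{-1}$.

(b) The claim is clear for reward knobs. The vector $v_\theta$ is nonincreasing in $\theta$. It is also continuous, being the fixed point of a $\gamma$-contraction that depends continuously on $\theta$. For $i\in\mathcal K$,
$$x_i(\theta)=\min_{u\in B}\Big\langle\zeta-\frac{\theta_iu}{Sm},\,v_\theta\Big\rangle. \tag{3}$$
Since $|u(s)|\le m$, this is a minimum over a set of probability vectors, and the set grows with $\theta_i$. Hence $x_i(\theta)$ is nonincreasing and lies in $[0,H]$.

(c) Write $v=v_\theta$ and $x=x(\theta)$. Substituting the definitions into (1) gives $T_\theta^\pi v=R_0^\pi+G^\pi v+\sum_ix_ic_i^\pi$. Therefore
$$(I-G^\pi)(v-V_x^\pi)=v-T^\pi_\theta v\ge0, \tag{4}$$
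which proves (c).

(d) Let $(P,R)$ be a worst model for the underlying policy, and put $d^\top=\mu^\top(I-\gamma P^\pi)^{-1}$. Then $d\ge0$ has total mass $H$. Since $R^\pi+\gamma P^\pi v\ge T^\pi_\theta v$, equation (4) gives
$$\rho^*_\theta-\rho^\pi_\theta=\langle d,\,v-R^\pi-\gamma P^\pi v\rangle\le d^\top(I-G^\pi)(v-V_x^\pi).$$
Every entry of $\gamma P^\pi-G^\pi=\gamma(P^\pi-P_0^\pi)+\gamma m\bar\beta^\pi\mathbf 1^\top$ is at most $2\gamma/S$. Thus
$$d^\top(I-G^\pi)=\mu^\top+d^\top(\gamma P^\pi-G^\pi)\le\mu^\top+2\gamma H\zeta^\top\le2H\xi^\top.$$
As $v-V_x^\pi\ge0$, the claim follows. ∎

## B Upper Bound

### B.1 Proof of Lemma 4.2

*Size.* At level $k$, there are $r!/(r-k)!$ lists of coordinates and at most $2^kt^{2^k-1}$ vectors $g$. There are at most $2t^{2^r-2^k}$ anchors if $k<r$, and one anchor if $k=r$. So level $k$ stores at most $2^rt^{2^r-1}\,r!/(r-k)!$ functions. Summing over $k$ gives the stated size.

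*Accuracy.* Fix $x\in X$. Say that $\ell\in\mathcal L$ is *$k$-rounded* if $\ell(x)\ge f(x)-k\delta$ and there are distinct $j_1,\dots,j_k$ with $\partial_{j_i}\ell\in\Gamma_i$ for all $i\le k$. A maximizer at $x$ is $0$-rounded.

Let $\ell$ be $k$-rounded. Choose an anchor $x_0$ of level $k$ with $\|x-x_0\|_1\le\delta t^{2^k}$. Let $\hat\ell$ be the function stored for this anchor and for the $k$ rounded slopes of $\ell$. Then $\hat\ell(x_0)\ge\ell(x_0)$.

If $k=r$, the two functions have the same gradient. So $\hat\ell(x)\ge\ell(x)\ge f(x)-r\delta$, and we are done. We are also done if $k<r$ and $\hat\ell(x)\ge\ell(x)-\delta$.

In the remaining case, the segment $[\ell,\hat\ell]\subseteq\mathcal L$ contains a function $\ell'$ with $\ell'(x)=\ell(x)-\delta$. It satisfies $\ell'(x_0)\ge\ell(x_0)$, and therefore
$$\delta\le\langle\nabla\ell-\nabla\ell',\,x-x_0\rangle\le\|\nabla\ell-\nabla\ell'\|_\infty\,\delta\,n_{k+1}.$$
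So some slope changes by at least $1/n_{k+1}$ along $[\ell,\ell']$. It is not one of the slopes $j_1,\dots,j_k$, because these are constant on the segment. Every closed subinterval of $[0,1]$ of length $1/n_{k+1}$ meets $\Gamma_{k+1}$. Hence $[\ell,\ell']$ contains a $(k+1)$-rounded function, and we repeat the argument with it. The process ends at level $r$ at the latest. ∎

### B.2 Proof of Theorem 5.1

Let $\mathcal L$ consist of the functions $x\mapsto\langle\xi,V_x^\pi\rangle$, where $\pi$ ranges over relaxed policies. This set is compact, and its gradients lie in $[0,1]^r$ by Proposition 4.1(a).

To see that $\mathcal L$ is convex, take relaxed policies $\pi_1,\pi_2$ and weights $w_1,w_2\ge0$ with $w_1+w_2=1$. Let $d_j^\top=\xi^\top(I-G^{\pi_j})^{-1}>0$ and $d=w_1d_1+w_2d_2$. At state $s$, mix the two local choices with weights $w_jd_j(s)/d(s)$. This defines a relaxed policy $\pi$, because the local choices form a convex set.

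Row $s$ of $R_0^\pi$, $G^\pi$ and $c_i^\pi$ is linear in the local choice. It follows that $d^\top(I-G^\pi)=\xi^\top$, and then that
$$\langle\xi,V_x^\pi\rangle=w_1\langle\xi,V_x^{\pi_1}\rangle+w_2\langle\xi,V_x^{\pi_2}\rangle\quad\text{for all }x.$$

Now let $X=\{x(\theta):\theta\in\Theta\}$. By Proposition 4.1(b), this is a totally ordered subset of a cube of side $H$. The $\ell_1$-distance between two of its points is therefore the difference of their coordinate sums. Splitting the range of this sum into $n$ equal intervals verifies the hypothesis of Lemma 4.2 with $L=rH$.

Apply the lemma with $\delta=\epsilon/(2rH)$. By Proposition 4.1(c), $f(x(\theta))=\langle\xi,v_\theta\rangle$. By part (d), for each $\theta\in\Theta$ one of the stored policies loses at most $2Hr\delta=\epsilon$. ∎

## C Lower Bounds

Both proofs use the following consequence of monotonicity. If $\mu$ is concentrated on a state $o$, then
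$$\rho_\theta^*-\rho^\pi_\theta\ge(v_\theta-T^\pi_\theta v_\theta)(o). \tag{5}$$

### C.1 Proof of Theorem 5.2

**Step 1: a short curve through many cells.** Fix an integer $k\ge2$. Let $n_i=k^{2^{r-i}}$ for $1\le i\le r$, and let $L=n_1^2=k^{2^r}$. The grid
$$\mathcal G=\prod_{i=1}^r\{0,\dots,n_i-1\}$$
has $L^{1-2^{-r}}$ points. List them lexicographically, and call a maximal run with constant first coordinate a *block*.

For $j\in\mathcal G$ and $i\ge2$, put $y_i(j)=n_ij_i$. Within a block, $y_i$ has total variation at most $2n_i^2\,n_2\cdots n_{i-1}=2n_1$. Let $\Lambda(j)\le2rn_1$ be the $\ell_1$-distance travelled by $(y_2,\dots,y_r)$ from the start of the block to $j$, and put
$$y_1(j)=n_1j_1+\Lambda(j)/(8r).$$
For $a\in\mathcal G$, define
$$h_a(y)=\sum_i\Big(\frac{a_iy_i}{n_i}-\frac{a_i^2}2\Big).$$
Since $y_1(j)/n_1\in[j_1,j_1+1/4]$, completing squares gives
$$h_j(y(j))\ge h_a(y(j))+1/4\qquad\text{for all }a\ne j. \tag{6}$$

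Write $\Delta$ for the increment between consecutive grid points. For $i\ge2$ we have $|\Delta y_i|\le8r\,\Delta y_1$. Within a block, this holds by the definition of $\Lambda$. Between blocks, it holds because $\Delta y_1\ge3n_1/4$ and $|\Delta y_i|\le n_1$.

Set $z_1=16r\,y_1$, and $z_i=z_1+y_i$ for $i\ge2$. Then $z$ starts at $0$, stays in $[0,17rL]^r$, and satisfies
$$0<\tfrac12\Delta z_1\le\Delta z_i\le\tfrac32\Delta z_1. \tag{7}$$
Moreover,
$$\sum_iz_i-h_a(y)=\langle w_a,z\rangle+\|a\|_2^2/2,$$
where $w_{a,i}=1-a_i/n_i$ for $i\ge2$ and $w_{a,1}=1-a_1/(16rn_1)+\sum_{i\ge2}a_i/n_i$. Thus $w_a\ge0$ and $\|w_a\|_1\le r$.

**Step 2: the MDP.** The states are $o,1,\dots,r,\top,\bot$, and the initial state is $o$. Put $\eta=1/(6S)$. Let $\sigma=\gamma\eta H/2$ if all knobs are kernel knobs, and $\sigma=\gamma\eta/2$ otherwise. Let $\omega=\sigma/(17rL)$.

- The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$. All other nominal rewards are $1/2$.
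- State $i$ has one action. It moves to each of $o,1,\dots,r$ with probability $\eta$, and splits the remaining mass evenly between $\top$ and $\bot$.
- Knob $i$ acts only at state $i$. Its full radius is $\eta$ if $i\in\mathcal K$, and $1/2$ otherwise.
- State $o$ has action set $\mathcal G$. Action $a$ moves to $i$ with probability $w_{a,i}/(2r)$. The remaining mass, which is at least $1/2$, is first split evenly between $\top$ and $\bot$. Then mass $\omega\|a\|_2^2/(4rH)\le1/4$ is shifted from $\top$ to $\bot$.

All models in the uncertainty set are valid. Uncertain states have a single action, so the two kinds of rectangularity coincide.

**Step 3: the schedule.** For $j\in\mathcal G$, define a vector $v$ by $v(\top)=H$, $v(\bot)=0$, and $v(s)=H/2-D(s)$ elsewhere, where
$$D(i)=\omega z_i(j),\qquad D(o)=\frac{\gamma\omega}{2r}\min_a\Big(\langle w_a,z(j)\rangle+\frac{\|a\|_2^2}2\Big).$$
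This vector satisfies the Bellman equation at $o$, $\top$ and $\bot$. At state $i$, the equation reads $\theta_iF_i=E_i$, where
$$E_i=D(i)-\gamma\eta\sum_{s\ne\top,\bot}D(s),\qquad F_i=\begin{cases}\gamma\eta\,\kappa(v)&i\in\mathcal K,\\ 1/2&i\notin\mathcal K.\end{cases}$$
We define $\theta_i(j)=E_i/F_i$ and check that these settings form a schedule.

Let $\tau=\omega\Delta z_1$. By (7), $\Delta D(i)\ge\tau/2$, and $0\le\Delta D(s)\le3\tau/2$ for every $s$. Hence
$$\Delta E_i\ge\frac\tau2-\frac{3\eta S\tau}2=\frac\tau4,\qquad|\Delta F_i|\le\eta\|\Delta v\|_1\le\frac\tau4.$$
Initially $E_i=0$, so $0\le E_i\le D(i)\le\sigma$ throughout. Testing with $u=(e_\top-e_\bot)/2\in B$ gives $\kappa(v)\ge H/2$, and so $F_i\ge\sigma$. Therefore $\theta_i\in[0,1]$. Finally,
$$E_i+\Delta E_i\ge\theta_iF_i+|\Delta F_i|\ge\theta_i(F_i+\Delta F_i),$$
so $\theta_i$ is nondecreasing along the list. By uniqueness of the fixed point, $v=v_{\theta(j)}$.

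**Step 4: counting.** Consider a policy that plays $j$ at $o$ with probability at most $1/2$. By (5) and (6), its loss at $\theta(j)$ is at least
$$\frac12\cdot\frac{\gamma\omega}{2r}\cdot\frac14=\frac{\gamma\sigma}{272r^2L}.$$
If this exceeds $\epsilon$, no policy serves two grid points, and $N_\epsilon\ge L^{1-2^{-r}}$.

Take the largest $k$ with $k^{2^r}<\gamma\sigma/(272r^2\epsilon)$. Then $L$ is within a factor $2^{2^r}$ of the right-hand side, which proves the theorem. If there is no such $k\ge2$, the claim follows from $N_\epsilon\ge1$ for $C_r$ small enough. ∎

### C.2 Proof of Proposition 5.3

Let $\bot$ be absorbing with reward $0$, and let $\top$ pay $1$ and move to $\bot$. A state $c$ pays $0$ and nominally moves to $\top$, with radius $2\theta$. Its robust value is $\gamma(1-\theta)$.

Let $j$ range over $n+1$ equally spaced points of $[1/2,1]$. For each $j$, a state $s_j$ pays $\gamma(1-j)$ and moves to $\bot$. At the initial state $o$, action $j$ pays $3\gamma^2j/8$ and moves to $c$ or $s_j$ with equal probability, with radius $\theta$. All other radii are zero.

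At $o$, nature moves mass $\theta/2$ from the better successor to $\bot$. The value of action $j$ is therefore
$$\gamma^2(1-\theta)+\frac{\gamma^2}2\Big(\theta\min(\theta,j)-\frac j4\Big).$$
When $\theta$ is a grid point, action $j$ is worse than action $\theta$ by at least $\gamma^2|j-\theta|/8$. By (5), a policy that plays $\theta$ with probability at most $1/2$ loses at least $\gamma^2/(32n)$. So $N_\epsilon\ge n+1$ whenever $1\le n<\gamma^2/(32\epsilon)$. Take the largest such $n$. If there is none, the claim is trivial. ∎

## D The Exact Path

### D.1 Proof of Proposition 6.1

We first build an ordinary MDP on states $1,\dots,S$ whose rewards $R-\lambda b$ are affine in $\lambda\in[0,1]$. State $n$ will move only to states $1,\dots,n$. Denote its optimal value by $W_n(\lambda)$.

Let $\ell$ be an affine function of $\lambda$, and let $w\in\mathbb R_+^{n-1}$ satisfy $\|w\|_1\le\gamma$. Then there is an action at $n$ whose repeated use has value $\ell+\sum_jw_jW_j$. Indeed, choose a self-loop probability $t$ with $\gamma(1-t)/(1-\gamma t)=\|w\|_1$. Move to $j$ with probability $(1-\gamma t)w_j/\gamma$, and pay $(1-\gamma t)\ell$.

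Let $F_0=\lambda$ and $F_n=|2F_{n-1}-1|$. Suppose inductively that
$$2F_{n-1}-1=\ell+\sum_{j<n}a_jW_j$$
for an affine $\ell$ and real coefficients $a_j$. For a small $\delta>0$, give state $n$ two actions, with values $\delta(\ell+\sum_ja_j^+W_j)$ and $\delta\sum_ja_j^-W_j$. The sign of $2F_{n-1}-1$ determines which one is optimal, and
$$W_n=\delta\sum_ja_j^-W_j+\delta(2F_{n-1}-1)^+.$$
Thus $F_n$ is a linear combination of $1,\lambda,W_1,\dots,W_n$, and the induction continues.

The map $F\mapsto|2F-1|$ sends each open half of $(0,1)$ onto $(0,1)$. So all $2^S$ patterns of nonzero signs occur, and each deterministic policy is uniquely optimal at some $\lambda$. These finitely many strict conditions persist when the kernel is mixed with a little of the uniform kernel. They are also unaffected by adding a constant to $b$. We may thus assume $P_0>0$ and $b\ge0$, and we still write $W(\lambda)$ for the optimal value.

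Choose $\delta_2>0$ so that the balls of radii $\delta_2b$ lie in the simplex. For a small $\delta_1>0$, set
$$R_0(s,a)=\tfrac12+\tfrac14\big(\mathbf 1_{s=1}-\gamma P_0(1|s,a)\big)+\delta_1R(s,a)\in[0,1].$$
The rewards $R_0-\delta_1\lambda b$ have the same optimal policies as $R-\lambda b$. Their optimal value is $v=\frac H2\mathbf 1+\frac14e_1+\delta_1W(\lambda)$. For $\delta_1$ small enough, $\kappa(v)\ge m/8$ for all $\lambda$, and
$$\theta=\frac{\delta_1\lambda}{\gamma\delta_2\kappa(v)}\in[0,1].$$
By (1), $v$ solves the robust Bellman equation for the radii $\theta\delta_2b$, with the same greedy policies. ∎

### D.2 Proof of Lemma 6.2

Each $V_x(s)$ is a maximum of finitely many affine functions of $x$, so it is convex. Fix a state $s$ with at least two actions, and an action $a$. Let $V_x^-$ be the optimal value when $a$ is removed at $s$, and put
$$h_a(x)=V_x^-(s)-\langle G(\cdot|s,a),V_x^-\rangle-x\,c(s,a).$$
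This function is piecewise affine and does not depend on $R(s,a)$.

If $R(s,a)\le h_a(x)$, then $V^-_x$ solves (2). So $V_x=V_x^-$, and $a$ is optimal only in the case of equality. If $R(s,a)>h_a(x)$, then $a$ is the only optimal action at $s$. Otherwise $V_x$ would solve the reduced equation and equal $V_x^-$, which does not solve (2).

Almost surely, $R(s,a)$ differs from the values of $h_a$ at its kinks and on its flat pieces. Hence ties occur at finitely many points. Action $a$ takes over exactly at the points where $h_a(x)=R(s,a)$ and $h_a'(x)<0$. Call $|h'_a(x)|$ the *speed* of that change.

*The speeds sum to at most $J$.* Just before such a point, $V_x(s)=V_x^-(s)$. Just after it, $V_x\ge V_x^-$ and (2) give
$$V_x(s)\ge V_x^-(s)+R(s,a)-h_a(x).$$
Since $V^-_x(s)$ is convex, the slope of $V_x(s)$ jumps by at least the speed. All slope jumps are nonnegative, so the speeds of all changes at $s$ sum to at most $J$.

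*The inverse speeds have a small expected sum.* Condition on all rewards except $R(s,a)$. Substitute $z=h_a(x)$ on each decreasing piece of $h_a$. The expected sum of inverse speeds over the changes to $a$ is then
$$\int_If_{s,a}(h_a(x))\,\mathbf 1_{h_a'(x)<0}\,dx.$$
Take expectations and sum over $a$. For fixed $x$, the events $\{R(s,a)>h_a(x)\}$ are disjoint. The assumption on the densities therefore bounds the total by $(A\phi+\psi)|I|$.

By the Cauchy–Schwarz inequality, the number of changes at $s$ is at most the square root of the product of these two sums. Jensen's inequality gives the stated bound.

Finally, fix a deterministic policy and condition on the rewards of its actions. The advantages of the other actions are affine in $x$, with deterministic slopes and independent, continuously distributed intercepts. Almost surely no two of them have a common root, and none vanishes at a prescribed point. There are finitely many deterministic policies, so each change involves a single state. ∎

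### D.3 Proof of Theorem 6.3

**Upper bound.** The stopping problem of Section 4.1 has the form (2), with $I=[0,H]$. Proposition 4.1(a) allows $J=1$. By part (c), a policy that is optimal at $x(\theta)$ is optimal for the robust MDP. So $N_0$ is at most one plus the total number of changes. Apply Lemma 6.2 with $\psi=0$.

**Lower bound.** Let $K=\lfloor\gamma\sqrt{A\phi H}/50\rfloor\ge1$ and $\eta=24/(A\phi)$. Each reward is a base value minus an independent uniform variable on $[0,1/\phi]$. Radii are zero unless stated otherwise.

There are $S/2$ absorbing *bad* states with base reward $1/\phi$, and $S/4$ absorbing *good* states with base reward $1$. Their average values do not depend on $x$, and satisfy $v_b\le H/20$ and $v_g\ge19H/20$.

At every other state, the actions form two classes, each of size at least $\lfloor A/2\rfloor$. Actions in a class differ only in their noise. The best reward in a class falls short of its base by a random amount of mean at most $2/(A\phi)$.

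- *Generators* $j=0,\dots,2K$ have base reward $1$. One class has a uniform nominal row and radius $1/S$. The other moves to a uniform good state with probability $j/(20K)$, and otherwise to a uniform bad state.
- The remaining states are *readers*, and there are at least $S/8$ of them. A reader draws $i$ uniformly from $\{1,\dots,K\}$. Its *even* class has base reward $1-\eta$ and moves to generator $2i-2$ or $2i$ with equal probability. Its *odd* class has base reward $1$ and moves to generator $2i-1$.

Put $y_j=v_b+j(v_g-v_b)/(20K)$. These points are equally spaced in $[v_b,H/5]$, with spacing at least $H/(25K)$. Up to the shortfalls of its two classes, generator $j$ has value $1+\gamma\max(x,y_j)$.

At a reader, the best even action therefore exceeds the best odd action by
$$-\eta+\frac{\gamma^2}K\sum_{i=1}^K\Big(\frac{\max(x,y_{2i-2})+\max(x,y_{2i})}2-\max(x,y_{2i-1})\Big), \tag{8}$$
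up to an error. For all $x$, this error is bounded in absolute value by one random variable $Y$, a weighted sum of shortfalls with total weight $6$. Thus $\mathbb EY\le\eta/2$, and $Y<\eta$ with probability at least $1/2$.

Expression (8) equals $-\eta$ at each $y_{2i}$. At each $y_{2i-1}$, it is at least $-\eta+\gamma^2H/(50K^2)\ge\eta$. So when $Y<\eta$, the reader changes action at least $2K$ times between $y_0$ and $y_{2K}$. The expected total number of changes in this interval is at least $SK/8$.

The robust path covers this interval. Indeed, $x(0)\ge v_g/4\ge H/5$. Taking $u=-1$ on bad states and $u=1$ elsewhere in (3) gives $x(1)\le v_b$, and $x(\theta)$ is continuous.

By Lemma 6.2, the changes occur at distinct points. A given deterministic policy is optimal on an interval, since its advantages are affine in $x$. So each change produces a new uniquely optimal policy, and
$$\mathbb E\,N_0\ge SK/8\ge\gamma S\sqrt{A\phi H}/800.\qquad∎$$

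### D.4 Proof of Corollary 6.4

Let $R$ be the reward and $v^*$ the optimal value. Start from a deterministic policy $\pi_0$ whose largest advantage is $w>0$. Then $w\le\|v^*-v^{\pi_0}\|_\infty\le Hw$.

Put $w_k=2^{-k}w$. Draw independent noise vectors $Z_0,Z_1,\dots$, where the entries of $Z_k$ are independent and satisfy
$$\Pr(Z_k(s,a)>z)=\frac{(1+A)^{1-z/w_k}-1}{A},\qquad0\le z\le w_k.$$
This law meets the hypothesis of Lemma 6.2 with $A\phi=\psi=\ln(1+A)/w_k$.

*Initial phase.* Let $c$ be the indicator of the actions outside $\pi_0$. Follow the optimal policy for $R+Z_0+xc$ as $x$ increases from $-2Hw$ to $0$. The noise raises advantages by at most $Hw$, so $\pi_0$ is optimal at the start.

On this interval, $V_x(s)$ is convex and nondecreasing, and it lies between $v^{\pi_0}(s)$ and $v^{\pi_0}(s)+2Hw$. Its slope at $x$ therefore lies in $[0,\min(H,2Hw/|x|)]$. Cut the interval at $-w,-2w,-4w,\dots$. Each of the $O(\log2H)$ pieces has $|I|J\le2Hw$, and so costs at most $2S\sqrt{H\ln(1+A)}$ expected pivots.

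*Phase $k\ge1$.* Move the reward linearly from $R+Z_{k-1}$ to $R+Z_{k-1}+Z_k$, and from there to $R+Z_k$. On the first segment, condition on $Z_k$ and apply the lemma with noise $Z_{k-1}$ and $|I|J\le Hw_k$. On the second, condition on $Z_{k-1}$ and apply it with noise $Z_k$ and $|I|J\le Hw_{k-1}$. Together, the two segments cost at most $3S\sqrt{H\ln(1+A)}$ expected pivots.

After phase $k$, the current policy $\pi$ is optimal for $R+Z_k$, so $\|v^*-v^\pi\|_\infty\le Hw_k$. For rewards in $[0,1]$ we have $w\le H$, which gives the approximate bound.

For the exact bound, we use the elimination argument of [24]. Let $Q^*$ be the optimal action value and $g(\pi)=\max_s\big(v^*(s)-Q^*(s,\pi(s))\big)$. Then
$$g(\pi)\le\|v^*-v^\pi\|_\infty\le Hg(\pi).$$
Once $2^k>H^2$, we have $g(\pi)<w/H\le g(\pi_0)$. At that point, restart from $\pi$ with fresh noise, unless $\pi$ is optimal. The quantity $g$ takes at most $SA$ values, so there are at most $SA$ rounds. Each costs $O(S\sqrt{H\log A}\,\log2H)$ expected pivots. ∎
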